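\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rw}{\mathsf{r}}
\newcommand{\ed}{\epsilon_{\rm dist}}
\newcommand{\nnu}[1]{\|#1\|_*}
\newcommand{\nsp}[1]{\|#1\|_2}
\newcommand{\nf}[1]{\|#1\|_{\rm F}}
\newcommand{\nd}[1]{\|#1\|_\dagger}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tri}{tri}

\title{Near-Optimal Transition Complexity of Importance-Corrected\\ Momentum Actor-Critic over a Markovian Trajectory}
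\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transitions of one continuing trajectory are needed to find an $\epsilon$-stationary policy when the policy scores are bounded and Lipschitz and the induced chains mix in time $\tau$. Up to a stationary-to-discounted mismatch, Dong, Wang, and Cui certify $\cO(\epsilon^{-9/2})$ transitions for importance-corrected momentum and $\cO(\epsilon^{-4})$ without momentum. Under the same assumptions, we show that a variant with a burn-in in each frame needs $\tilde\cO(rh\tau^{3/2}\epsilon^{-3})$ transitions in the nuclear norm, where $r$ is the smaller dimension of the parameter matrix, $h=\min\{\tau,(1-\gamma)^{-1}\}$, and $\gamma$ is the discount factor. We then prove that every learner needs $\tilde\Omega(rh^{5/2}\epsilon^{-3})$ transitions, even if it knows the policy class and the reward, observes all states, chooses arbitrary actions, and may reset. To our knowledge, this is the first lower bound of order $\epsilon^{-3}$ for policy optimization that holds in the ordinary interaction model instead of an oracle model. The minimax complexity is therefore $\tilde\Theta(r\tau^{5/2}\epsilon^{-3})$ for the average reward, and $\tilde\Theta(r(1-\gamma)^{-5/2}\epsilon^{-3})$ for the normalized discounted return with resets. We also obtain the exponent $1/3$ for unnormalized steps and show that no learner without resets can remove the mismatch.
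\end{abstract}

\noindent\textbf{Keywords:} Actor-critic methods, importance-corrected momentum, Markovian sampling, minimax lower bounds

\section{Introduction}\label{sec:intro}
Policy-gradient (PG) and actor-critic (AC) methods maximize a nonconcave return, so their cost is commonly measured by the number of samples needed to make the gradient smaller than $\epsilon$. With restarted episodes, recursive variance reduction~\cite{Cutkosky2019} combined with importance sampling reaches this goal in $\cO(\epsilon^{-3})$ episodes~\cite{Xu2020,Huang2020,Paczolay}. Normalized steps~\cite{CutkoskyMehta2020} keep the importance weights under control~\cite{Barakat2023}. Without restarts, the exponent $3$ is known for data from a fixed Markov chain (see~\cite{Peng2026} and the work reviewed there), and Hessian-aided momentum gives order-optimal regret in ergodic average-reward problems~\cite{Ganesh2024}.

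Our starting point is the work of Dong, Wang, and Cui~\cite{Dong2026}, who analyze AC with importance-corrected momentum (ICM) on one trajectory cut into frames of $T$ transitions. For normalized actors such as Muon~\cite{Jordan2024}, their main theorem bounds the gradient norm after $K$ updates by an $\cO(K^{-1/3})$ transient, an $\cO(1/T)$ frame bias, and a multiple of a mismatch $\ed$ between stationary and discounted visitation.

{\bfseries Research gaps.}~Three questions remain.
\begin{itemize}
\item[i.] The frame bias forces $T$ to be of order $1/\epsilon$, and the transient grows with $T$. The resulting count is $\cO(\epsilon^{-9/2})$ transitions, which is worse than the $\cO(\epsilon^{-4})$ certified without momentum~\cite[Section~5.3]{Dong2026}. The correct joint dependence on accuracy, mixing time, and matrix size is not known.
\item[ii.] The optimality of $\epsilon^{-3}$ in policy optimization has been argued only through oracle models. The hard functions of Arjevani et al.~\cite{Arjevani2023} for general randomized algorithms are unbounded, so they are not returns of a Markov decision process (MDP) with bounded rewards. Paczolay et al.~\cite{Paczolay} prove an $\Omega(\epsilon^{-3})$ bound in a black-box model with hidden states and actions and parameter-dependent rewards; their 2026 version points out that it does not apply directly to MDP interaction. Cesani et al.~\cite{Cesani2026} do treat MDP interaction, but their $\Omega(\epsilon^{-2})$ bound concerns global optimality under gradient domination.
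\item[iii.] The mismatch is a known bias of AC estimators~\cite{Nota2020,Dong2026}. This leaves open whether another use of the same trajectory could avoid it.
\end{itemize}

{\bfseries Our contributions.}~We keep the two assumptions of~\cite{Dong2026} and address all three questions.
\begin{itemize}
\item \emph{A sharper upper bound.} Discarding the temporal-difference (TD) errors of the first half of each frame makes the frame bias exponentially small. Together with moment bounds on the importance weights and an averaging start for the momentum, this gives $\tilde\cO(rh\tau^{3/2}\epsilon^{-3})$ transitions (Theorem~\ref{thm:normalized} and Corollary~\ref{cor:upper}). With a projected momentum, unnormalized steps converge at the rate $\tilde\cO(K^{-1/3})$ (Theorem~\ref{thm:unnormalized}), compared with $\cO(K^{-1/4})$ in~\cite{Dong2026}.
\item \emph{A lower bound for all learners.} Theorem~\ref{thm:lower} shows that $\tilde\Omega(rh^{5/2}\epsilon^{-3})$ transitions are necessary when only the transition kernel is unknown. The hard instances have $\ed=0$. Hence the exponents of $\epsilon$ and $r$ are optimal, and so is the exponent of $\tau$ when $(1-\gamma)\tau=\cO(1)$.
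\item \emph{The exact floor.} Without resets, no learner can guarantee a gradient norm below $(1-\iota)\ed$, for any $\iota>0$ (Theorem~\ref{thm:floor}). In the Frobenius norm, Theorem~\ref{thm:unnormalized} attains $(1+\iota)\ed$.
\end{itemize}

The upper bounds combine the frames, the lagged critic, and the normalized actor class of~\cite{Dong2026} with familiar tools: eligibility traces~\cite{Baxter2001}, dropping samples to let a chain mix~\cite{Nagaraj2020}, orthogonality of the scores~\cite{Yuan2022}, and projection of the momentum, as in~\cite{Peng2026}. That a martingale argument might sharpen the bound on the weights is suggested in~\cite[Section~4.2]{Dong2026}. Our main new ingredient is the lower-bound construction. It draws on the hidden paths used for local search and stationary points~\cite{Vavasis1993,Aaronson2006,Bubeck2020}, the slow revelation of a chain through noise~\cite{Arjevani2023}, and periodic instances on unrestricted domains~\cite{Hollender2023}. Notation is fixed in Appendix~\ref{apdx:notation}.

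\section{Problem Description}\label{sec:problem}
An MDP has states $\mathcal S$, actions $\mathcal A$, a kernel $\mathbb P$, a reward with $|\rw(s,a)|\le R_r$, and an initial law $\rho$. Policies $\pi_W$ are indexed by $W\in\R^{m\times n}$, and $r:=\min\{m,n\}$. We write $P_W$ for the state kernel under $\pi_W$, $\rw_t:=\rw(s_t,a_t)$, and $\nabla_t(W):=\nabla\log\pi_W(a_t|s_t)$. The following assumptions are those of~\cite{Dong2026}.

\begin{assump}\label{as:score}
The densities $\pi_W(a|s)$ are positive and differentiable in $W$. For all $s,a,W,W'$,
\[
\nnu{\nabla\log\pi_W(a|s)}\le R_\pi,\qquad
\nnu{\nabla\log\pi_W(a|s)-\nabla\log\pi_{W'}(a|s)}\le L_\pi\nsp{W-W'}.
\]
\end{assump}

\begin{assump}\label{as:mix}
Each $P_W$ has a stationary law $\mu_W$, and there is an integer $\tau\ge1$ with $\|P_W^\tau(s,\cdot)-\mu_W\|_{\rm TV}\le1/4$ for all $s$ and $W$.
\end{assump}

{\bfseries Objective and mismatch.}~We allow $\gamma\in(0,1]$. For $\gamma<1$, the objective is the normalized return $J(W):=(1-\gamma)\sum_{t\ge0}\gamma^t\E[\rw_t]$ under $\pi_W$ from $s_0\sim\rho$. For $\gamma=1$, it is the average reward $J(W):=\E_{\mu_W\otimes\pi_W}[\rw]$. Define
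\begin{equation}\label{eq:g}
g(W):=\sum_{l\ge0}\gamma^l\,\E_{s_0\sim\mu_W}[\rw_l\nabla_0(W)],\qquad
\ed:=\sup_W\nnu{g(W)-\nabla J(W)},
\end{equation}
and let $h:=\min\{\tau,(1-\gamma)^{-1}\}$, with $h=\tau$ for $\gamma=1$. For $\gamma<1$, we have $g(W)=\E_{\mu_W\otimes\pi_W}[Q_W\nabla\log\pi_W]$ with the action-value function $Q_W$, so $g$ and $\ed$ agree with~\cite{Dong2026}. For $\gamma=1$, Lemma~\ref{lem:estimator} gives $\ed=0$.

{\bfseries Learners.}~The lower bounds apply to the following class.

\begin{definition}[Learner]\label{def:learner}
A \emph{learner} knows $\mathcal S$, $\mathcal A$, $\rw$, $\rho$, $\gamma$, $\tau$, and the whole map $W\mapsto\pi_W$, but not $\mathbb P$. Starting from $s_0\sim\rho$, it makes $N$ transitions and returns a parameter $\widehat W$. Its actions and its output are arbitrary measurable functions of the observed history and a random seed. A learner \emph{with resets} may also, before any transition, replace the current state by a fresh draw from $\rho$.
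\end{definition}

\section{Burn-In ICM-AC over a Single Markovian Trajectory}\label{sec:method}
Fix an even frame length $T$. Frame $O_k$ consists of $T$ transitions under $\pi_{W_k}$ and begins in the last state of $O_{k-1}$. Let $\cF_k$ be the history through frame $k$, with $\cF_0$ generated by the initial state.

\subsection{Critic and Policy-Gradient Estimator}
The critic used on frame $k$ may be any $\cF_{k-1}$-measurable function $V_{k-1}:\mathcal S\to[-R_v,R_v]$. The lagged least-squares critic of~\cite{Dong2026} qualifies, and so does $V_{k-1}=0$. For a frame $O$ and a critic $V$, define the TD errors and the eligibility traces
\[
\delta_t:=\rw_t+\gamma V(s_{t+1})-V(s_t),\qquad Z_t(W):=\sum_{i=0}^t\gamma^{t-i}\nabla_i(W).
\]
Exchanging the order of summation shows that the estimator of~\cite{Dong2026} is $T^{-1}\sum_{t<T}\delta_tZ_t(W)$. We keep only the second half of this sum:
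\begin{equation}\label{eq:estimator}
\hat g(W,V;O):=\frac2T\sum_{t=T/2}^{T-1}\delta_tZ_t(W).
\end{equation}
The scores of the first half remain in the traces. A product $\delta_t\nabla_i$ with $t\ge T/2$ contributes little bias: either $i$ is large and the chain has mixed, or $t-i$ is large and the two factors are almost uncorrelated.

\subsection{Momentum and Actor Updates}
Set $W_0:=W_1$ and $M_0:=0$. On frame $k$, compute
\begin{equation}\label{eq:G}
G_k:=\hat g(W_k,V_{k-1};O_k),\qquad
\widetilde G_k:=\hat g(W_{k-1},V_{k-1};O_k)\prod_{t<T}\frac{\pi_{W_{k-1}}(a_t|s_t)}{\pi_{W_k}(a_t|s_t)}.
\end{equation}
For a parameter $\alpha\in(0,1]$, the momentum is
\begin{equation}\label{eq:M}
M_k:=G_k+(1-\alpha_k)(M_{k-1}-\widetilde G_k),\qquad\alpha_k:=\max\{\alpha,1/k\}.
\end{equation}
Once $k\ge1/\alpha$, this is the ICM of~\cite{Huang2020,Dong2026} with momentum factor $1-\alpha$. Before then, the frames receive equal weights.

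\begin{definition}[Actor updates]\label{def:steps}
Let $\|\cdot\|\ge\nsp{\cdot}$ be a norm with dual $\nd{\cdot}$, and let $\kappa\ge1$ satisfy $\nd{\cdot}\le\kappa\nf{\cdot}$.
\begin{itemize}
\item[(i)] Following~\cite{Dong2026}, a \emph{normalized} update with alignment factor $\chi\ge1$ sets $W_{k+1}=W_k+\beta\Theta_k$, where $\Theta_k$ is $\cF_k$-measurable, $\|\Theta_k\|\le1$, and $\ip{M_k,\Theta_k}\ge\nd{M_k}/\chi$. The output is $\widehat W=W_k$ for a uniform $k\in[K]$.
\item[(ii)] The \emph{unnormalized} update first replaces $M_k$ by its projection onto the Frobenius ball of radius $2\sigma$, with $\sigma$ from \eqref{eq:constants}, and then sets $W_{k+1}=W_k+\beta M_k$. The output $\widehat W$ is a uniform point of the segment $[W_k,W_{k+1}]$ for a uniform $k\in[K]$.
\end{itemize}
\end{definition}

\begin{algorithm}[ht]
\caption{Burn-In ICM-AC}\label{alg}
\begin{algorithmic}[1]
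\State \textbf{Initialize:} actor $W_1$, critic $V_0=0$, even $T$, parameters $\alpha,\beta,K$, and a state drawn from $\rho$
\For{$k=1,\ldots,K$}
\State Continue the trajectory for $T$ transitions under $\pi_{W_k}$
\State Form $G_k$, $\widetilde G_k$, and $M_k$ from \eqref{eq:G} and \eqref{eq:M}
\State Obtain $W_{k+1}$ from Definition~\ref{def:steps}, and choose a critic $V_k$ with $|V_k|\le R_v$
\EndFor
\State \Return $\widehat W$ as in Definition~\ref{def:steps}
\end{algorithmic}
\end{algorithm}

\section{Finite-Time Analysis}\label{sec:analysis}
Assumptions~\ref{as:score} and~\ref{as:mix} are in force throughout this section. Put $R_\delta:=R_r+2R_v$, $h_T:=\min\{T,(1-\gamma)^{-1}\}$, and
\begin{equation}\label{eq:constants}
\sigma:=R_\delta R_\pi\sqrt{h_T},\qquad
C:=R_\delta(6R_\pi^2+2L_\pi)\sqrt{Th_T},\qquad
b:=32R_\delta R_\pi(T+\tau)2^{-T/(2\tau)}.
\end{equation}
We will use that $C\ge6\sqrt TR_\pi\sigma$.

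\subsection{Bias, Noise, and Correction of the Estimator}
The first lemma is proved in Appendix~\ref{apdx:estimator}.

\begin{lemma}\label{lem:estimator}
Let $O$ be a frame generated by $\pi_W$ from any fixed state, and let $|V|\le R_v$. Let $\ell:=\nsp{W-W'}$ satisfy $4\sqrt TR_\pi\ell\le1$, and put $w:=\prod_{t<T}\pi_{W'}(a_t|s_t)/\pi_W(a_t|s_t)$. Then:
\begin{itemize}
\item[(i)] $\nnu{\E[\hat g(W,V;O)]-g(W)}\le b$ and $\nnu{\E[w\,\hat g(W',V;O)]-g(W')}\le b$;
\item[(ii)] $\E\nf{\hat g(W,V;O)}^2\le\sigma^2$ and $\E\nf{\hat g(W,V;O)-w\,\hat g(W',V;O)}^2\le C^2\ell^2$;
\item[(iii)] $\nf{g(W)}\le\sigma+b$ and $\nd{g(W)-g(W')}\le\kappa C\ell+2b$;
\item[(iv)] $J$ is continuously differentiable, and $\nabla J=g$ if $\gamma=1$.
\end{itemize}
\end{lemma}

The bias $b$ does not depend on the accuracy of the critic. Part (iii) takes the place of the usual smoothness constant of $J$, which diverges as $\gamma\to1$.

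\subsection{Convergence Rates}
Let $\Delta_1:=\sup_WJ(W)-J(W_1)\le2R_r$. The next two theorems are proved in Appendix~\ref{apdx:upper}.

\begin{theorem}[Normalized actor updates]\label{thm:normalized}
If the update is normalized and $4\sqrt TR_\pi\beta\le1$, then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:normalized}
\E\nd{\nabla J(\widehat W)}\le(1+\chi)\Big[\ed+\frac{\Delta_1}{\beta K}+\kappa\sigma\sqrt{2\alpha}+\frac{3\kappa\sigma}{\sqrt K}+\frac{2\kappa C\beta}{\sqrt\alpha}+\frac{4b}{\alpha}\Big].
\end{equation}
\end{theorem}

\begin{theorem}[Unnormalized actor updates]\label{thm:unnormalized}
Fix $\lambda\in(0,1)$. Choose $T$ with $b\le\sigma/K$, which is possible with $T=\cO(\tau\log(2\tau K))$. With the unnormalized update, $\alpha=K^{-2/3}$, and $\beta=\lambda\sqrt\alpha/(3C)$, Algorithm~\ref{alg} satisfies
\[
\big(\E\nf{\nabla J(\widehat W)}^2\big)^{1/2}\le\frac{\ed}{\sqrt{1-\lambda^2}}+\Big[\sqrt{\frac{6C\Delta_1}{\lambda}}+\frac{8\sigma}{\sqrt{1-\lambda^2}}\Big]\frac1{K^{1/3}}.
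\]
\end{theorem}

\begin{corollary}[Transition complexity]\label{cor:upper}
Let $\epsilon\in(0,1]$. For a normalized update, there are $T,\alpha,\beta,K$ such that $\E\nd{\nabla J(\widehat W)}\le(1+\chi)(\ed+\epsilon)$ and the number of transitions is
\[
KT=\cO\Big(\frac{\kappa^2h\tau^{3/2}}{\epsilon^3}\log^{5/2}\frac{2\kappa\tau}{\epsilon}\Big).
\]
The hidden constant depends only on $R_r$, $R_v$, $R_\pi$, and $L_\pi$.
\end{corollary}

\begin{proof}
Enlarging the bounds if necessary, assume $R_r,R_\pi\ge1$, so that $\epsilon\le\kappa\sigma$ and $C\ge6\sigma$. Take
\[
\alpha=\Big(\frac{\epsilon}{8\kappa\sigma}\Big)^2,\qquad
\beta=\frac{\epsilon^2}{80\kappa^2\sigma C},\qquad
K=\Big\lceil\frac{800R_r\kappa^2\sigma C}{\epsilon^3}\Big\rceil.
\]
Since $b\sigma^2\le32R_\delta^3R_\pi^3T(T+\tau)2^{-T/(2\tau)}$, some even $T\ge\tau$ with $T=\cO(\tau\log(2\kappa\tau/\epsilon))$ gives $b\le\alpha\epsilon/20$. The step condition holds because $\beta\le\sigma/(80C)$. Each of the five terms after $\ed$ in \eqref{eq:normalized} is now at most $\epsilon/5$. Finally, $\sigma C=\cO(h_T\sqrt T)$ and $h_T\le hT/\tau$.
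\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Transition Complexity of Every Learner}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $r\ge1$ and $\tau\ge4$ be integers, $\gamma\in[1/2,1]$, and $\epsilon\in(0,\epsilon_0]$. There exist a policy class on $\R^{r\times n}$, with $r\le n=\cO(r\log(h/\epsilon))$, and a finite family of MDPs that differ only in their kernels, such that:
\begin{itemize}
\item[(i)] every member has $|\rw|\le1$ and $\ed=0$, and satisfies Assumptions~\ref{as:score} and~\ref{as:mix} with $R_\pi=L_\pi=1$;
\item[(ii)] every learner, with or without resets, that makes
\[
N\le\frac{c\,r\,h^{5/2}}{\epsilon^3\log^{12}(h/\epsilon)}
\]
transitions has $\E\nnu{\nabla J(\widehat W)}>\epsilon$ on some member.
\end{itemize}
\end{theorem}

Two features separate this problem from an oracle problem. First, a return is bounded, so it has approximate stationary points in every large ball. All of them, including minima and saddles, must be hard to find. Second, the policy class is known, so the hard function must arise as an average of bounded payoffs under a fixed family with bounded scores. We use a location family, whose cost is polynomial in the dimension. The hard function therefore has to live in logarithmic dimension. The next lemma supplies it; the proof is in Appendix~\ref{apdx:landscape}.

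\begin{lemma}[Hard landscapes]\label{lem:landscape}
For an integer $\nu\ge5$, let
\begin{equation}\label{eq:hardconstants}
d:=1+\lceil10\log_2\nu\rceil,\qquad L:=40000,\qquad S:=2d\nu L,\qquad B:=21dS.
\end{equation}
There are functions $F_\xi:\R^{2d}\to[-B,B]$ and Borel sets $\cT_\xi\subseteq\R^{2d}$, indexed by $\xi$ in a finite set, with the following properties.
\begin{itemize}
\item[(i)] $F_\xi$ is $2S$-Lipschitz in the sup norm $|\cdot|$. For every $x\notin\cT_\xi$, there is a vector $v$ with $|v|\le2L$ such that $\ip{\nabla F_\xi(x'),v}\ge1$ for almost every $x'$ with $|x'-x|\le1$.
\item[(ii)] Let $\xi$ be uniform. Suppose a randomized algorithm makes at most $\nu^3/2$ adaptive queries, where a query $x$ returns a fresh random sign with mean $F_\xi(x)/(2B)$. Then its output lies in $\cT_\xi$ with probability at most $1/4$.
\end{itemize}
\end{lemma}

Part (i) rules out stationarity in the sense of Goldstein~\cite{Goldstein1977} outside $\cT_\xi$, and this property survives smoothing. The function $F_\xi$ carries a ridge of $\nu$ random segments. Each segment leaves a wide plateau through a narrow exit. Inside the plateau, the position of the exit changes the mean of a query by only $\cO(1/\nu)$, so each segment costs about $\nu^2$ queries.

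Appendix~\ref{apdx:lower} embeds $r$ independent landscapes in an MDP in which a query is the sum of $H\asymp h$ actions. A query then costs $H$ transitions, while averaging the action noise magnifies gradients by $\sqrt H$. Up to logarithms, $\nu\asymp\sqrt H/\epsilon$, and the total cost is $rH\nu^3$.

\subsection{Necessity of the Mismatch}
The following theorem is proved in Appendix~\ref{apdx:floor}.

\begin{theorem}[Unavoidable floor]\label{thm:floor}
Let $\gamma,\iota\in(0,1)$. There are a scalar policy class with $R_\pi=L_\pi=1$ and a family of MDPs, differing only in their kernels, with $|\rw|\le1$, $\tau=2$, and a common value $\ed>0$, such that the following holds. For every $N$, every learner without resets has $\E|J'(\widehat W)|\ge(1-\iota)\ed$ on some member.
\end{theorem}

Since $\lambda$ in Theorem~\ref{thm:unnormalized} is arbitrary, the infimum of the attainable coefficients of $\ed$ in the Frobenius criterion is exactly one.

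\section{Instances}\label{sec:instances}
\subsection{Polar, Muon, and Normalized Momentum Actors}
The polar factor of $M_k$ gives a normalized update in the spectral norm with $\chi=1$, $\kappa=\sqrt r$, and $\nd{\cdot}=\nnu{\cdot}$. By~\cite[Section~5.1]{Dong2026}, the Muon direction after $\cO(\log(1+r))$ Newton--Schulz recursions has spectral norm at most one and inner product at least $\nnu{M_k}/1.28$ with $M_k$. Corollary~\ref{cor:upper} thus covers Muon with $\chi=1.28$. The direction $M_k/\nf{M_k}$ is normalized in the Frobenius norm with $\chi=\kappa=1$.

Let $N^*(\epsilon)$ be the least $N$ such that, for every policy class with $\min\{m,n\}\le r$ and $R_\pi=L_\pi=1$, some learner attains $\E\nnu{\nabla J(\widehat W)}\le2\ed+\epsilon$ on all MDPs with $|\rw|\le1$ that satisfy Assumption~\ref{as:mix}. Define $N^*_{\rm reset}(\epsilon)$ in the same way for learners with resets, with the target $\epsilon$ and without Assumption~\ref{as:mix}.

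\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $\tau\ge4$, $\gamma\in[1/2,1]$, and $\epsilon\le\min\{\epsilon_0,1\}$.
\begin{itemize}
\item[(i)] $\tilde\Omega(rh^{5/2}\epsilon^{-3})\le N^*(\epsilon)\le\tilde\cO(rh\tau^{3/2}\epsilon^{-3})$. In particular, $N^*(\epsilon)=\tilde\Theta(r\tau^{5/2}\epsilon^{-3})$ if $(1-\gamma)\tau\le1$. This includes the average reward, for which there is no floor.
\item[(ii)] For $\gamma<1$, $N^*_{\rm reset}(\epsilon)=\tilde\Theta(r(1-\gamma)^{-5/2}\epsilon^{-3})$.
\end{itemize}
For the Frobenius criterion, the same statements hold without the factor $r$.
\end{corollary}

\begin{proof}
Part (i) combines Theorem~\ref{thm:lower} with Corollary~\ref{cor:upper} for the polar step at accuracy $\epsilon/2$. For part (ii), we use the standard device of resetting with probability $1-\gamma$ after each transition~\cite{Konda2002}. This simulates the kernel $\gamma\mathbb P+(1-\gamma)\rho$, whose stationary law under $\pi_W$ is $(1-\gamma)\sum_t\gamma^t\rho P_W^t$. Its average reward is therefore $J$. Coupling at the first reset verifies Assumption~\ref{as:mix} with $\tau=\lceil2/(1-\gamma)\rceil$. Corollary~\ref{cor:upper} for the average reward gives the upper bound, and Theorem~\ref{thm:lower} with this $\tau$ gives the lower bound. For the Frobenius criterion, use $\kappa=1$ in the upper bounds and $r=1$ in the lower bounds.
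\end{proof}

\subsection{Comparison}
Table~\ref{tab} lists the guarantees on a single trajectory. At a fixed frame length, the sufficient horizon for Muon in~\cite{Dong2026} scales as $r^{3/2}$. Corollary~\ref{cor:upper} is linear in $r$, which is optimal by Theorem~\ref{thm:lower}.

\begin{table}[ht]
\centering\small
\caption{Transitions needed to come within $\epsilon$ of the mismatch floor. The first two rows show only the dependence on $\epsilon$.}\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Method & Transitions & Reference\\
\midrule
Normalized ICM-AC, tuned & $\cO(\epsilon^{-9/2})$ & \cite[Section~5.3]{Dong2026}\\
Normalized AC without momentum & $\cO(\epsilon^{-4})$ & \cite[Section~5.3]{Dong2026}\\
Burn-in ICM-AC, polar or Muon step & $\tilde\cO(rh\tau^{3/2}\epsilon^{-3})$ & Corollary~\ref{cor:upper}\\
Every learner & $\tilde\Omega(rh^{5/2}\epsilon^{-3})$ & Theorem~\ref{thm:lower}\\
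\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The upper bounds concern the modified estimator \eqref{eq:estimator} and momentum \eqref{eq:M}, and choosing $T$ requires an upper bound on the mixing time. The hard instances have continuous states and actions, as the assumptions permit; tabular or gradient-dominated problems can be easier. We have not optimized the logarithms. When $(1-\gamma)\tau$ is large, the bounds in Corollary~\ref{cor:minimax}(i) agree in $r$ and $\epsilon$ but differ by the factor $((1-\gamma)\tau)^{3/2}$.
\end{remark}

\section{Conclusions}
A burn-in within each frame lets ICM actors come within $\epsilon$ of the mismatch floor after $\tilde\cO(\epsilon^{-3})$ transitions of a single trajectory. No learner can improve this exponent, and no learner without resets can remove the floor. For the average reward, and for the discounted return with resets, the dependence on the horizon and on the matrix size is also optimal up to logarithms. The horizon dependence for slowly mixing chains with a short discount horizon remains open.

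\appendix

\section{Notation}\label{apdx:notation}
We write $[K]=\{1,\ldots,K\}$ and $(u)_+=\max\{u,0\}$. For matrices, $\nsp{\cdot}\le\nf{\cdot}\le\nnu{\cdot}\le\sqrt r\nf{\cdot}$ are the spectral, Frobenius, and nuclear norms, and $\ip{\cdot,\cdot}$ is the Frobenius inner product. The dual of a norm $\|\cdot\|\ge\nsp{\cdot}$ satisfies $\nd{\cdot}\le\nnu{\cdot}$. For vectors, $|\cdot|$, $\|\cdot\|_1$, and $\nsp{\cdot}$ are the sup, $\ell_1$, and Euclidean norms. For a random scalar or matrix, $\|X\|_{L^p}:=(\E\nf{X}^p)^{1/p}$. Total variation distance is the largest difference in probability over events. A tilde on $\cO$, $\Omega$, or $\Theta$ hides logarithmic factors.

\section{Proof of Lemma~\ref{lem:estimator}}\label{apdx:estimator}
Let $\theta:=2^{-1/\tau}$, so that $\theta\ge1/2$ and $1-\theta\ge1/(2\tau)$. By Assumption~\ref{as:mix}, any two rows of $P_W^\tau$ are within distance $1/2$. Hence $P_W^\tau$ contracts total variation by the factor $1/2$, and $\|P_W^t(s,\cdot)-\mu_W\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}\le2\theta^t$. For a bounded function $\phi$ with values in a finite-dimensional normed space, this gives
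\begin{equation}\label{eq:mixing}
\|P_W^t\phi(s)-\mu_W\phi\|\le4\theta^t\sup\|\phi\|.
\end{equation}
Assumption~\ref{as:score} gives $|\log\pi_{W''}(a|s)-\log\pi_W(a|s)|\le R_\pi\nsp{W''-W}$. By dominated convergence, we may therefore differentiate under integrals over finitely many steps. In particular, $\nabla_t:=\nabla_t(W)$ has mean zero given $s_0,a_0,\ldots,s_t$. Also $|\delta_t|\le R_\delta$.

\emph{Part (i).}~Let $\Gamma_l(s):=\E[\delta_l\nabla_0\mid s_0=s]$ and $\bar\delta(s):=\E[\delta_0\mid s_0=s]$. For $l\ge1$, the Markov property and the zero mean of the score give
\[
\Gamma_l(s)=\E\big[\big(P_W^{l-1}\bar\delta(s_1)-\mu_W\bar\delta\big)\nabla_0\mid s_0=s\big].
\]
By \eqref{eq:mixing}, $\nnu{\Gamma_l(s)}\le8R_\delta R_\pi\theta^l$, and this bound is trivial for $l=0$. The case $V=0$ shows that the series \eqref{eq:g} converges. For general $V$,
\[
\sum_{l<j}\gamma^l\delta_l=\sum_{l<j}\gamma^l\rw_l+\gamma^jV(s_j)-V(s_0).
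\]
Here $\E[V(s_0)\nabla_0]=0$, and $\E[V(s_j)\nabla_0]\to0$ as $j\to\infty$ by the same mixing argument. Thus $g(W)=\sum_{l\ge0}\gamma^l\mu_W\Gamma_l$. On the other hand, $\E[\delta_tZ_t(W)]=\sum_{l\le t}\gamma^lP_W^{t-l}\Gamma_l(s_0)$. Applying \eqref{eq:mixing} to each $\Gamma_l$ gives
\begin{equation}\label{eq:biast}
\nnu{\E[\delta_tZ_t(W)]-g(W)}\le8R_\delta R_\pi\Big[\sum_{l\le t}4\theta^{t-l}\theta^l+\sum_{l>t}\theta^l\Big]\le32R_\delta R_\pi(t+1+\tau)\theta^t.
\end{equation}
Averaging over $T/2\le t<T$ proves the first claim. The second is the first claim at $W'$, because $w$ is the likelihood ratio of the two frame laws from the same start state.

\emph{Part (ii).}~We first show that martingale differences $X_i$ in a Euclidean space satisfy
\begin{equation}\label{eq:L4}
\Big\|\sum_iX_i\Big\|_{L^4}^2\le4\sum_i\|X_i\|_{L^4}^2.
\end{equation}
If $Y$ is a partial sum and $X$ is the next difference, expanding the fourth power gives
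\[
\nf{Y+X}^4\le\nf{Y}^4+4\nf{Y}^2\ip{Y,X}+8\nf{Y}^2\nf{X}^2+3\nf{X}^4.
\]
The second term has mean zero. Cauchy--Schwarz then gives $\E\nf{Y+X}^4\le(\|Y\|_{L^4}^2+4\|X\|_{L^4}^2)^2$, and \eqref{eq:L4} follows by induction.

The scores are martingale differences, and $\sum_{l<T}\gamma^{2l}\le\sum_{l<T}\gamma^l\le h_T$. Hence $\|Z_t(W)\|_{L^2}\le R_\pi\sqrt{h_T}$ and $\|Z_t(W)\|_{L^4}\le2R_\pi\sqrt{h_T}$. For $\hat g:=\hat g(W,V;O)$, Minkowski's inequality yields $\|\hat g\|_{L^2}\le\sigma$ and $\|\hat g\|_{L^4}\le2\sigma$.

Next write $\pi_{W'}(a_t|s_t)/\pi_W(a_t|s_t)=1+\varepsilon_t$ and $w_t:=\prod_{i<t}(1+\varepsilon_i)$. Each $\varepsilon_t$ has conditional mean zero. Since $R_\pi\ell\le1/4$, we have $|\varepsilon_t|\le e^{R_\pi\ell}-1\le\bar\varepsilon:=1.14R_\pi\ell\le0.3$. The conditional mean of $(1+\varepsilon_t)^4$ is therefore at most $1+8\bar\varepsilon^2$, and $\E w_t^4\le\exp(8T\bar\varepsilon^2)\le e^{0.65}<2$ for $t\le T$. Applying \eqref{eq:L4} to $w-1=\sum_{t<T}w_t\varepsilon_t$ gives
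\[
\|w-1\|_{L^4}\le2^{5/4}\sqrt T\,\bar\varepsilon\le3\sqrt TR_\pi\ell.
\]
With $\hat g':=\hat g(W',V;O)$, Assumption~\ref{as:score} gives $\nf{\hat g-\hat g'}\le R_\delta L_\pi h_T\ell$ on every frame. Since $\hat g-w\hat g'=(1-w)\hat g+w(\hat g-\hat g')$ and $h_T\le T$,
\[
\|\hat g-w\hat g'\|_{L^2}\le6\sigma\sqrt TR_\pi\ell+2R_\delta L_\pi h_T\ell\le C\ell.
\]

\emph{Part (iii).}~By (ii), $\nf{\E\hat g}\le\sigma$ and $\nd{\E[\hat g-w\hat g']}\le\kappa C\ell$. Now apply (i).

\emph{Part (iv).}~Let $J_t(W):=\E[\rw_t]$ from $s_0\sim\rho$. It has the continuous gradient $\E[\rw_t\sum_{i\le t}\nabla_i]$, of nuclear norm at most $(t+1)R_rR_\pi$. For $\gamma<1$, the series defining $J$ can thus be differentiated term by term. For $\gamma=1$, $J_t\to J$ by \eqref{eq:mixing}, and $\nabla J_t\to g$ uniformly in $W$ by \eqref{eq:biast} with $V=0$. Hence $J$ is continuously differentiable with gradient $g$.\qed

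\section{Proofs of Theorems~\ref{thm:normalized} and~\ref{thm:unnormalized}}\label{apdx:upper}
Write $g_k:=g(W_k)$, $e_k:=M_k-g_k$, and $\ell_k:=\nsp{W_k-W_{k-1}}$. In both theorems, $4\sqrt TR_\pi\ell_k\le1$ on every realization. For normalized updates this holds because $\ell_k\le\beta$. For the unnormalized update, $\ell_k\le2\sigma\beta\le2\sigma/(3C)\le1/(9\sqrt TR_\pi)$.

\emph{Momentum tracking.}~Subtracting $g_k$ from the right-hand side of \eqref{eq:M} gives $(1-\alpha_k)e_{k-1}+X_k$, where
\[
X_k:=(G_k-g_k)-(1-\alpha_k)(\widetilde G_k-g_{k-1}).
\]
The parameters $W_k$ and $W_{k-1}$, the critic, and the start state of frame $k$ are $\cF_{k-1}$-measurable. Moreover, $X_k$ differs from $\alpha_kG_k+(1-\alpha_k)(G_k-\widetilde G_k)$ by an $\cF_{k-1}$-measurable matrix. With $\bar X_k:=\E[X_k\mid\cF_{k-1}]$, Lemma~\ref{lem:estimator}(i),(ii) give
\begin{equation}\label{eq:X}
\nnu{\bar X_k}\le2b,\qquad
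\E\big[\nf{X_k-\bar X_k}^2\mid\cF_{k-1}\big]\le2\alpha_k^2\sigma^2+2C^2\ell_k^2.
\end{equation}
For $s\in[0,1]$, let $W_{k,s}:=W_k+s(W_{k+1}-W_k)$. By \eqref{eq:g} and Lemma~\ref{lem:estimator}(iii),
\begin{equation}\label{eq:segment}
\nd{\nabla J(W_{k,s})-M_k}\le\ed+2b+s\kappa C\ell_{k+1}+\nd{e_k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
Split $e_k=e_k^{\rm n}+e_k^{\rm b}$, where
\[
e_k^{\rm n}=(1-\alpha_k)e_{k-1}^{\rm n}+X_k-\bar X_k,\qquad
e_k^{\rm b}=(1-\alpha_k)e_{k-1}^{\rm b}+\bar X_k.
\]
No initial values are needed because $\alpha_1=1$. By \eqref{eq:X} and induction, $\nnu{e_k^{\rm b}}\le2b/\alpha$. By orthogonality,
\[
\E\nf{e_k^{\rm n}}^2\le(1-\alpha_k)^2\,\E\nf{e_{k-1}^{\rm n}}^2+2\alpha_k^2\sigma^2+2C^2\beta^2.
\]
For $k\ge2$, we have $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$, whether $\alpha_{k-1}$ equals $\alpha$ or $1/(k-1)$. Induction therefore gives $\E\nf{e_k^{\rm n}}^2\le2\alpha_k\sigma^2+2C^2\beta^2/\alpha$. Since $\sum_{k\le K}\sqrt{\alpha_k}\le K\sqrt\alpha+2\sqrt K$,
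\begin{equation}\label{eq:tracking}
\frac1K\sum_{k=1}^K\E\nd{e_k}\le\kappa\sigma\sqrt{2\alpha}+\frac{3\kappa\sigma}{\sqrt K}+\frac{\sqrt2\,\kappa C\beta}{\sqrt\alpha}+\frac{2b}\alpha.
\end{equation}
By Definition~\ref{def:steps}(i) and \eqref{eq:segment},
\[
\frac{J(W_{k+1})-J(W_k)}\beta=\int_0^1\ip{\nabla J(W_{k,s}),\Theta_k}\,ds
\ge\frac{\nd{M_k}}\chi-\ed-2b-\frac{\kappa C\beta}2-\nd{e_k}.
\]
Combining this with $\nd{\nabla J(W_k)}\le\nd{M_k}+\nd{e_k}+\ed$ gives
\[
\nd{\nabla J(W_k)}\le\chi\Big[\frac{J(W_{k+1})-J(W_k)}\beta+2b+\frac{\kappa C\beta}2\Big]+(1+\chi)(\ed+\nd{e_k}).
\]
Average over $k$, take expectations, and insert \eqref{eq:tracking}. Since $\alpha\le1$ and $\sqrt2+1/2\le2$, we obtain \eqref{eq:normalized}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unnormalized}]
Since $\nf{g_k}\le\sigma+b\le2\sigma$, the projection does not increase the distance to $g_k$. By convexity, $\nf{(1-\alpha_k)e_{k-1}+\bar X_k}^2\le(1-\alpha_k)\nf{e_{k-1}}^2+4b^2/\alpha_k$. Hence \eqref{eq:X} gives
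\[
\E\nf{e_k}^2\le(1-\alpha_k)\E\nf{e_{k-1}}^2+\frac{4b^2}\alpha+2\alpha_k^2\sigma^2+2C^2\beta^2\,\E\nf{M_{k-1}}^2.
\]
Let $Y^2:=K^{-1}\sum_k\E\nf{M_k}^2$. Summing over $k$ and using $\alpha_1=1$ and $\sum_k\alpha_k^2\le2+K\alpha^2$, we find
\[
\Big(\frac1K\sum_{k=1}^K\E\nf{e_k}^2\Big)^{1/2}\le\frac{2b}\alpha+\frac{2\sigma}{\sqrt{\alpha K}}+\sigma\sqrt{2\alpha}+C\beta Y\sqrt{\frac2\alpha}.
\]
Now apply \eqref{eq:segment} in the Frobenius norm, with $k$ and $s$ uniform. We have $C\beta(1+\sqrt{2/\alpha})\le\lambda$, $\alpha=K^{-2/3}$, and $b\le\sigma/K$. Minkowski's inequality thus gives
\[
\|\nabla J(W_{k,s})-M_k\|_{L^2}\le A+\lambda Y,\qquad A:=\ed+8\sigma K^{-1/3}.
\]
By polarization,
\[
\frac{2[J(W_{k+1})-J(W_k)]}\beta=\int_0^1\Big(\nf{\nabla J(W_{k,s})}^2+\nf{M_k}^2-\nf{\nabla J(W_{k,s})-M_k}^2\Big)ds.
\]
Averaging over $k$ and then maximizing over $Y$ yields
\[
\E\nf{\nabla J(\widehat W)}^2\le\frac{2\Delta_1}{\beta K}+(A+\lambda Y)^2-Y^2\le\frac{6C\Delta_1}{\lambda K^{2/3}}+\frac{A^2}{1-\lambda^2}.
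\]
Taking square roots proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:landscape}}\label{apdx:landscape}
We build a ridge on $\R^d$, attach a copy of it to every critical point of a periodic function on $\R^{2d}$, and bound the speed at which an algorithm can follow it.

\subsection{A Ridge with Narrow Exits}
Let $D:=L/20=2000$ and $\Xi:=\{1\}\times\{1/2,1\}^{d-1}$. The set $\Xi$ has at least $\nu^{10}$ elements, each of sup norm one. For $\xi=(\xi_1,\ldots,\xi_\nu)\in\Xi^\nu$, put $p_0:=0$ and $p_j:=p_{j-1}+L\xi_j$. For $y\in\R^d$ and $j\in[\nu]$, define
\begin{gather*}
u_j(y):=\min_{0\le t\le L}\Big\{|y-p_{j-1}-t\xi_j|-\frac t{20}\Big\},\qquad\varphi(u):=u+S(u-50)_+,\\
f_j(y):=2Dj-\varphi(u_j(y)),\qquad f_0(y):=-\|y\|_1,\qquad f:=\max_{0\le j\le\nu}f_j.
\end{gather*}
The $j$th tube and its exposed part are
\[
U_j:=\{y:u_j(y)\le52\},\qquad E_j:=\{y\in U_j:|y-p_{j-1}|\ge D\}.
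\]
The function $u_j$ is $1$-Lipschitz. It is convex, being a partial minimum of a jointly convex function. Taking $t=0$, taking $t=L$, and using $|y-p_j|\le|y-p_{j-1}-t\xi_j|+L-t$, we get
\begin{equation}\label{eq:u}
u_j(y)\le|y-p_{j-1}|,\qquad\frac{|y-p_j|}{20}-D\le u_j(y)\le|y-p_j|-D.
\end{equation}
Since $\varphi$ is convex and increasing, $f_j$ is concave and $f_j\le2Dj+D$.

\begin{lemma}\label{lem:geometry}
The following hold for all $i,j\in[\nu]$.
\begin{itemize}
\item[(a)] $U_i\cap U_j=\emptyset$ if $|i-j|\ge2$.
\item[(b)] $f_j(y)<f_0(y)$ if $u_j(y)\ge51$. Moreover, $0\le f-f_0\le S$, and $f(y)=f_0(y)$ if $|y|\ge S$.
\item[(c)] If $y\in E_j$ and $\bar y:=y-p_{j-1}$, then $\big|\bar y/|\bar y|-\xi_j\big|<1/4$. In particular, all coordinates of $\bar y$ exceed $D/4$. For given $y$ and $p_{j-1}$, at most one $\xi_j\in\Xi$ gives $y\in E_j$.
\end{itemize}
\end{lemma}

\begin{proof}
The distance from $y$ to the segment $[p_{j-1},p_j]$ is at most $u_j(y)+D$. On that segment, the first coordinate ranges over $[(j-1)L,jL]$. Since $2(D+52)<L$, part (a) follows.

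For (b), let $u:=u_j(y)\ge-D$. Then $|y|\le\nu L+D+u$, so
\[
f_j(y)-f_0(y)\le S_0+d(u-51)-S(u-50)_+,\qquad S_0:=2D\nu+D+d(\nu L+D+51).
\]
We have $S_0\le d\nu(L+4D+51)<S$. Hence the right-hand side is at most $S$ for $u\le51$ and is negative for $u\ge51$. If $|y|\ge S$, then $u\ge S-\nu L-D\ge51$ for every $j$.

For (c), let $t$ attain the minimum in $u_j(y)$, and put $\delta:=|\bar y-t\xi_j|$. Then $\big|t-|\bar y|\big|\le\delta$ and $\delta\le52+t/20\le|\bar y|/20+(|\bar y|+\delta)/20$. Thus $\delta\le2|\bar y|/19$, and $\big|\bar y/|\bar y|-\xi_j\big|\le2\delta/|\bar y|\le4/19<1/4$. The remaining claims hold because the entries of $\xi_j$ are at least $1/2$ and distinct elements of $\Xi$ are at distance $1/2$.
\end{proof}

\begin{lemma}\label{lem:ascent}
Let $y\notin U_\nu$ and $\cB:=\{y':|y'-y|\le1\}$. There is a vector $v$ with $|v|\le2L$ such that $\ip{\nabla f,v}\ge1$ almost everywhere on $\cB$.
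\end{lemma}

\begin{proof}
Let $\cI$ be the set of indices $i$ with $f_i=f$ somewhere on $\cB$. If $i\in\cI$ and $i\ge1$, then $y\in U_i$ by Lemma~\ref{lem:geometry}(b). In that case $i<\nu$, and $y$ is within $L+D+52\le2L$ of both $p_{i-1}$ and $p_i$. By Lemma~\ref{lem:geometry}(a), $\cI\setminus\{0\}$ is contained in a pair of consecutive indices.

At almost every point, $f$ and all $f_i$ are differentiable, and $\nabla f=\nabla f_i$ whenever $f=f_i$ there. It thus suffices to find $v$ with $\ip{\nabla f_i,v}\ge1$ almost everywhere on $\cB$ for each $i\in\cI$. For $i\ge1$, concavity gives $\ip{\nabla f_i(y'),v}\ge f_i(y'+v)-f_i(y')$. As $\varphi$ has slope at least one, it is enough that
\begin{equation}\label{eq:goal}
u_i(y'+v)\le u_i(y')-1\qquad\text{for all }y'\in\cB.
\end{equation}

\emph{Case 1: $0\notin\cI$.}~Let $i:=\min\cI$, so that $\cI\subseteq\{i,i+1\}$. At some point of $\cB$, we have $f_{i+1}\le f_i\le2Di+D$. There $\varphi(u_{i+1})\ge D$, and hence $u_{i+1}>50$. Consequently, $u_{i+1}\ge48$ on $\cB$. By \eqref{eq:u}, every $y'\in\cB$ has $|y'-p_i|\ge48$ and $u_i(y')\ge2-D$. Take $v:=p_i-y$. On $\cB+v$, \eqref{eq:u} gives $u_{i+1}\le1$ and $u_i\le1-D$. Thus \eqref{eq:goal} holds for both indices.

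\emph{Case 2: $0\in\cI$.}~At some point of $\cB$, we have $f_i\le f_0\le0$, and hence $u_i>50$, for all $i\ge1$. So $u_i\ge48$ on $\cB$ for all $i\ge1$; in particular, $|y|\ge u_1(y)\ge48$. Let $j:=\max\cI$.
\begin{itemize}
\item If $j=0$, choose a coordinate $l$ with $|y_l|\ge48$. Let $v$ be $-\operatorname{sgn}(y_l)$ times the $l$th unit vector. Then $\ip{\nabla f_0,v}=1$.
\item If $j=1$, let $v_l:=-y_l$ when $|y_l|>1$ and $v_l:=0$ otherwise. Then $\ip{\nabla f_0,v}=\|v\|_1\ge1$. Also $u_1\le2$ on $\cB+v$, which gives \eqref{eq:goal}.
\item If $j\ge2$, then $\cI\subseteq\{0,j-1,j\}$. By \eqref{eq:u}, $|y-p_{j-1}|\ge u_{j-1}(y)+D\ge D$, so $y\in E_j$. Take $v:=p_{j-1}-y$. By Lemma~\ref{lem:geometry}(c), all coordinates of $v$ are below $-D/4$, and $\cB$ lies in the positive orthant. Hence $\ip{\nabla f_0,v}=\|v\|_1\ge1$. Both $u_{j-1}$ and $u_j$ are at most $1$ on $\cB+v$, which gives \eqref{eq:goal}.
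\end{itemize}
In every case, $|v|\le2L$.
\end{proof}

\subsection{A Bounded Periodic Function: Proof of Part (i)}
For $Q>0$, let $\tri_Q(t)$ be the distance from $t$ to $2Q\mathbb Z$. Set $Q:=10S$. Consider a lattice point $z\in Q\mathbb Z^{2d}$. For $|x-z|\le Q$,
\begin{equation}\label{eq:tri}
\tri_Q(x_l)=\tri_Q(z_l)-\varsigma_l|x_l-z_l|,
\end{equation}
where $\varsigma_l=1$ if $z_l/Q$ is odd and $\varsigma_l=-1$ otherwise. At least $d$ of these $2d$ signs agree. Let $I(z)$ be the lexicographically first set of $d$ coordinates with a common sign, and call that sign $\varsigma(z)$.

For $x\in\R^{2d}$, let $z(x)$ be obtained by rounding each coordinate to a nearest multiple of $Q$, with ties rounded down. Let $y(x)$ and $y^\perp(x)$ be the restrictions of $x-z(x)$ to $I(z(x))$ and to its complement. These maps do not depend on $\xi$. Let $\psi$ equal $1$ on $[0,3]$, vanish on $[2S+3,\infty)$, and be affine in between. Define
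\begin{equation}\label{eq:F}
F_\xi(x):=\sum_{l=1}^{2d}\tri_Q(x_l)+\varsigma(z(x))\,\psi(|y^\perp(x)|)\,(f-f_0)(y(x)),\qquad
\cT_\xi:=\{x:y(x)\in U_\nu\}.
\end{equation}
By Lemma~\ref{lem:geometry}(b), the second term vanishes unless $|x-z(x)|\le3S$, whereas the rounding cells have radius $5S$. On the unit ball around any $x$, we may therefore evaluate \eqref{eq:F} with the lattice point held fixed at $z:=z(x)$. The function $f-f_0$ is $(S+1+d)$-Lipschitz and takes values in $[0,S]$. Hence $F_\xi$ has Lipschitz constant at most $2d+(S+1+d)+1/2\le2S$, and $|F_\xi|\le2dQ+S\le B$.

Let $x\notin\cT_\xi$. Suppose first that $|y^\perp(x)|>2$, and choose $l\notin I(z)$ with $|x_l-z_l|>2$. On the unit ball around $x$, the first term of \eqref{eq:F} has constant slope $\pm1$ in coordinate $l$. The second term has slope at most $S/(2S)=1/2$ in that coordinate. Twice the $l$th unit vector, with the appropriate sign, is then a valid $v$.

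Suppose instead that $|y^\perp(x)|\le2$. Then $\psi=1$ on the unit ball around $x$. By \eqref{eq:tri}, $F_\xi$ equals $\varsigma(z)f(y)$ plus a function of $y^\perp$ on that ball. We take the vector of Lemma~\ref{lem:ascent}, multiply it by $\varsigma(z)$, and place it in the coordinates $I(z)$. This proves part (i).

\subsection{Slow Progress along the Ridge: Proof of Part (ii)}
Regard the output as one more query. Split the queries into consecutive phases of at most $\nu^2$ each. Since $\nu^3/2+1\le(\nu-2)\nu^2$, the phases $j=1,\ldots,\nu-2$ suffice. Call a query $x$ in phase $j$ \emph{early} if $y(x)\in\bigcup_{i>j}E_i$. Define
\[
f^{[j]}:=\max_{0\le i\le j}f_i,\qquad
\tilde f^{[j]}(y):=\begin{cases}f^{[j+1]}(y),&|y-p_j|<D,\\ f^{[j]}(y),&\text{otherwise.}\end{cases}
\]
The first function depends only on $\xi_1,\ldots,\xi_j$, and the second only on $\xi_1,\ldots,\xi_{j+1}$. Both lie between $f_0$ and $f$. Substituting either for $f$ in \eqref{eq:F} therefore gives answers with means in $[-1/2,1/2]$.

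\emph{Queries that are not early.}~Consider such a query in phase $j$, and let $y:=y(x)$. If $y\in U_i$ for some $i>j$, then $|y-p_{i-1}|<D$ because $y\notin E_i$. For $i\ge j+2$, this would give $u_{i-1}(y)<0$ by \eqref{eq:u} and $|y-p_{i-2}|>L-D\ge D$. Then $y\in E_{i-1}$, a contradiction. Hence $y\notin U_i$ for all $i\ge j+2$, and $y\in U_{j+1}$ only if $|y-p_j|<D$. It follows that $x\notin\cT_\xi$ and, by Lemma~\ref{lem:geometry}(b), that $f(y)=\tilde f^{[j]}(y)$.

In the \emph{surrogate experiment}, every phase $j$ is answered with $\tilde f^{[j]}$ in place of $f$. It can be coupled with the true experiment so that the queries agree up to and including the first early one. It thus suffices to show that an early query occurs with probability at most $1/4$ in the surrogate experiment.

\emph{One phase.}~Fix $j$. The \emph{reference experiment} answers phases $1,\ldots,j-1$ as the surrogate does, answers phase $j$ with $f^{[j]}$, and then stops. Its queries, together with $\xi_1,\ldots,\xi_j$, are independent of $(\xi_{j+1},\ldots,\xi_\nu)$. For $i>j$, condition on a query and on $\xi_1,\ldots,\xi_{i-1}$. By Lemma~\ref{lem:geometry}(c), the query has $y(x)\in E_i$ with probability at most $\nu^{-10}$. So phase $j$ of the reference experiment contains an early query with probability at most $\nu^2\cdot\nu\cdot\nu^{-10}=\nu^{-7}$.

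If $|y-p_j|<D$, then $f_j(y)\ge2Dj$ and $f_{j+1}(y)\le2Dj+3D$. Hence $0\le\tilde f^{[j]}-f^{[j]}\le3D$ everywhere. Given $\xi$ and the past, the means $\tilde m$ and $m$ of an answer in phase $j$ under the two experiments differ by at most $3D/(2B)$. Under the reference law, the likelihood ratio of that answer has conditional second moment
\[
1+\frac{(\tilde m-m)^2}{1-m^2}\le1+\frac{3D^2}{B^2}\le1+\nu^{-2}.
\]
The likelihood ratio of $\xi$, the seed, and all answers through phase $j$ thus has second moment at most $(1+\nu^{-2})^{\nu^2}\le e$. By Cauchy--Schwarz, phase $j$ of the surrogate experiment contains an early query with probability at most $(e\nu^{-7})^{1/2}$. Summing over the phases gives at most $\sqrt e\,\nu^{-5/2}<1/4$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{apdx:lower}
Let
\[
H:=\min\Big\{\Big\lfloor\frac\tau2\Big\rfloor,\;1+\Big\lfloor\frac1{2(1-\gamma)}\Big\rfloor\Big\},\qquad q:=1-\frac1H,
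\]
where the second entry of the minimum is infinite if $\gamma=1$. Then $H\ge2$, $h/3\le H\le h$, and $(H-1)(1-\gamma)\le1/2$. Fix an integer $\nu\ge5$, to be chosen in Step~5. We use the constants \eqref{eq:hardconstants} and put $\Lambda:=2\log(100dSL)$. A member of the family is specified by $r$ landscapes from Lemma~\ref{lem:landscape}, denoted $(F_i,\cT_i)$ for $i\in[r]$.

\emph{Step 1: the MDP and the policy class.}~Actions lie in $\R^{2d}$. There are an idle state $\circ$, two payoff states $+1$ and $-1$, and accumulation states $(i,t,\Sigma)$ with block $i\in[r]$, stage $t\in\{0,\ldots,H-1\}$, and running sum $\Sigma\in\R^{2d}$. The reward is $\pm1$ in the payoff state $\pm1$ and zero elsewhere.

At every transition, with probability $1/H$ and independently of everything else, the chain \emph{regenerates}: it moves to $(i,0,0)$ with a uniform $i$. Otherwise, under action $a$:
\begin{itemize}
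\item the idle and payoff states stay where they are;
\item $(i,t,\Sigma)$ moves to $(i,t+1,\Sigma+a)$ if $t<H-1$;
\item $(i,H-1,\Sigma)$ moves to a random payoff state with mean $F_i\big((\Sigma+a)/(\Lambda\sqrt H)\big)/(2B)$. We call this a \emph{query to block $i$}.
\end{itemize}
Regeneration is a Doeblin condition. Every $P_W$ thus has a stationary law with $\|P_W^t(s,\cdot)-\mu_W\|_{\rm TV}\le q^t$. Since $q^\tau\le q^{2H}\le e^{-2}$, Assumption~\ref{as:mix} holds.

Let $n:=2dr$. For $W\in\R^{r\times n}$, let $W_{[i]}\in\R^{2d}$ consist of the entries in row $i$ and columns $2d(i-1)+1,\ldots,2di$. In an accumulation state of block $i$, the policy plays $a=W_{[i]}/\sqrt{2d}+\eta$, where $\eta$ has independent coordinates with density $1/(\pi\cosh u)$. In the other states, it plays $a=\eta$. The score has at most one nonzero row, whose entries in block $i$ are $\tanh(a_l-W_{[i],l}/\sqrt{2d})/\sqrt{2d}$. Since $\tanh$ is bounded by one and $1$-Lipschitz, Assumption~\ref{as:score} holds with $R_\pi=L_\pi=1$.

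Let $\zeta:=(\eta_1+\cdots+\eta_H)/(\Lambda\sqrt H)$ for independent copies $\eta_t$ of $\eta$, and define
\[
\bar F_i(x):=\E F_i(x+\zeta),\qquad
x_i(W):=\frac{\sqrt H}{\Lambda\sqrt{2d}}W_{[i]},\qquad
\Phi(W):=\frac1{2Br}\sum_{i=1}^r\bar F_i(x_i(W)).
\]
Under $\pi_W$ and given the regeneration times, the sign of a payoff state has mean $\Phi(W)$.

\emph{Step 2: an initial law with no mismatch.}~Put
\[
\omega:=H(1-\gamma q)=1+(H-1)(1-\gamma)\le\frac32,\qquad\bar\gamma:=\frac1H\sum_{t<H}\gamma^{-t}.
\]
For $t<H$, Bernoulli's inequality gives $\gamma^{-t}\le[1-t(1-\gamma)]^{-1}\le1+2t(1-\gamma)$. Hence $1\le\bar\gamma\le\omega$.

We first compute $g$. Under $\mu_W$, stage $t$ has probability $q^t/H$. Given this stage, the block is uniform and $\Sigma$ is a sum of $t$ independent actions. If a regeneration occurs in the next $l$ transitions, then $\rw_l$ is independent of $a_0$ and contributes nothing to $\E[\rw_l\nabla_0]$. Otherwise, $\rw_l$ is zero for $l<H-t$ and is the payoff sign for $l\ge H-t$. By the likelihood-ratio formula, the payoff sign times the sum of the $H$ scores has mean $\nabla\Phi$. The $H$ actions are exchangeable, so each score contributes $\nabla\Phi/H$. Therefore
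\[
g=\sum_{t<H}\frac{q^t}H\sum_{l\ge H-t}(\gamma q)^l\,\frac{\nabla\Phi}H=c_0\nabla\Phi,\qquad c_0:=(\gamma q)^H\frac{\bar\gamma}\omega.
\]
Since $q^H\ge1/4$ and $\gamma^H\ge\gamma[1-(H-1)(1-\gamma)]\ge1/4$, we have $c_0\ge1/24$.

We next compute $J$ for two initial laws. From $(i,0,0)$ with a uniform $i$, the chain is in a payoff state at time $t$ exactly when $t\ge H$ and none of the last $H$ transitions regenerated. Hence $\E[\rw_t]=q^H\Phi$ for $t\ge H$, and $J=(\gamma q)^H\Phi$. From $\circ$, one of the first $t-H$ transitions must also have regenerated. Hence $\E[\rw_t]=q^H(1-q^{t-H})\Phi$ for $t\ge H$, and $J=(\gamma q)^H(\gamma/\omega)\Phi$. Both formulas also hold for $\gamma=1$.

Because $\gamma/\omega\le\bar\gamma/\omega\le1$, some mixture $\rho$ of these two laws gives $J=c_0\Phi$. This mixture does not depend on the landscapes. Then $\nabla J=g$, which completes the proof of part (i).

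\emph{Step 3: gradients outside the terminal sets.}~A coordinate of $\eta$ has moment generating function $1/\cos(\pi\lambda/2)$, which is at most $e^{3\lambda^2}$ for $|\lambda|\le1/2$. Chernoff's bound with $\lambda=1/(2\sqrt H)$ and a union bound give
\[
\Pr(|\zeta|>1)\le4d\,e^{3/4-\Lambda/2}\le\frac1{10SL}.
\]
Let $x\notin\cT_i$, and let $v$ be as in Lemma~\ref{lem:landscape}(i). The law of $\zeta$ has a density, and $|\ip{\nabla F_i,v}|\le4SL$ almost everywhere. Hence
\[
\ip{\nabla\bar F_i(x),v}=\E\ip{\nabla F_i(x+\zeta),v}\ge1-\frac{1+4SL}{10SL}\ge\frac12,
\]
and so $\nsp{\nabla\bar F_i(x)}\ge1/(4L\sqrt{2d})$. The rows of $\nabla J$ have disjoint supports, so its nuclear norm is the sum of their Euclidean norms. Thus, for every $W$,
\begin{equation}\label{eq:gradlower}
\nnu{\nabla J(W)}\ge\frac{c_0\sqrt H}{16BL\Lambda d}\cdot\frac{\#\{i:x_i(W)\notin\cT_i\}}r.
\end{equation}

\emph{Step 4: reduction to queries.}~Draw the $r$ landscapes independently and uniformly. Consider a learner, possibly with resets, that makes $N\le rH\nu^3/8$ transitions. Let $N_i$ be its number of queries to block $i$. Regenerations and resets lead only to stage $0$ or to $\circ$, so every query ends its own run of $H$ transitions. Hence $\sum_iN_i\le N/H$, and on every realization at most $r/4$ blocks have $N_i>\nu^3/2$.

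Fix $i$. An algorithm with query access to $F_i$ can simulate the entire interaction. It draws the other landscapes and all other randomness itself, and it makes one query for each query to block $i$. It stops with an arbitrary output if it would exceed $\nu^3/2$ queries, and it otherwise returns $x_i(\widehat W)$. Lemma~\ref{lem:landscape}(ii) gives
\[
\Pr\big(x_i(\widehat W)\in\cT_i\big)\le\frac14+\Pr(N_i>\nu^3/2).
\]
Summing over $i$, the expected number of blocks with $x_i(\widehat W)\in\cT_i$ is at most $r/2$. Since $BL\Lambda d=\cO(\nu\log^4\nu)$, \eqref{eq:gradlower} yields an absolute constant $c_1\in(0,1]$ with
\begin{equation}\label{eq:final}
\E\nnu{\nabla J(\widehat W)}\ge\frac{c_1\sqrt H}{\nu\log^4\nu}.
\end{equation}
This holds on average over the family, and hence for some member.

\emph{Step 5: choice of $\nu$.}~Let $X:=\sqrt H/\epsilon$ and $\nu:=\lfloor c_1X/(2\log^4X)\rfloor$. For a sufficiently small absolute $\epsilon_0$, we have $5\le\nu\le X$. The right-hand side of \eqref{eq:final} is then at least $2\epsilon$. Since $H\ge h/3$ and $X\le h/\epsilon$, the budget $rH\nu^3/8$ is at least $c\,rh^{5/2}\epsilon^{-3}\log^{-12}(h/\epsilon)$ for an absolute $c>0$. Finally, $n=2dr=\cO(r\log(h/\epsilon))$.\qed

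\section{Proof of Theorem~\ref{thm:floor}}\label{apdx:floor}
In every state, the policy plays $a=W+\eta$, where $\eta$ has density $1/(\pi\cosh u)$. Thus $R_\pi=L_\pi=1$ and $\E|\eta|\le(\E\eta^2)^{1/2}=\pi/2<2$. Put $Q:=8/\iota$, and index the MDPs by $\vartheta\in[0,2Q)$. From a fixed initial state, action $a$ leads to a state $\pm1$ with mean $\iota\tri_Q(a-\vartheta)/Q$. That state pays its sign and leads to an absorbing state. All other rewards are zero.

Assumption~\ref{as:mix} holds with $\tau=2$. The stationary law is concentrated on the absorbing state, so $g=0$. Moreover,
\[
J'(W)=\bar\epsilon\;\E[\tri_Q'(W+\eta-\vartheta)],\qquad\bar\epsilon:=\gamma(1-\gamma)\iota/Q.
\]
Hence $\ed=\sup_W|J'(W)|$ does not depend on $\vartheta$ and is at most $\bar\epsilon$.

Let $\vartheta$ be uniform. For fixed $W$ and $\eta$, the signs $\tri_Q'(W+\eta-\vartheta)$ and $\tri_Q'(W-\vartheta)$ differ with probability at most $|\eta|/Q$. For every fixed $W$, this gives
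\[
\E_\vartheta|J'(W)|\ge\E_\vartheta\big[J'(W)\tri_Q'(W-\vartheta)\big]\ge\bar\epsilon\,(1-4/Q)=\bar\epsilon\,(1-\iota/2).
\]
In particular, $\ed>0$. Without resets, only the first transition depends on $\vartheta$. It can be coupled with a fair sign so that the two differ with probability at most $\iota/2$. With a fair sign, the output is independent of $\vartheta$. Since $|J'|\le\bar\epsilon$, we conclude that $\E|J'(\widehat W)|\ge\bar\epsilon(1-\iota)\ge(1-\iota)\ed$ on average over $\vartheta$, and hence for some $\vartheta$.\qed

\begin{thebibliography}{99}\small
\bibitem{Aaronson2006} S. Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.}, 2006.
\bibitem{Arjevani2023} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023. arXiv:1912.02365.
\bibitem{Barakat2023} A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. \emph{ICML}, 2023.
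\bibitem{Baxter2001} J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{J. Artif. Intell. Res.}, 2001.
\bibitem{Bubeck2020} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020. arXiv:2001.02968.
\bibitem{Cesani2026} L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem{CutkoskyMehta2020} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{Cutkosky2019} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{Dong2026} Y. Dong, G. Wang, and S. Cui. Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory. arXiv:2610.33477, 2026.
\bibitem{Ganesh2024} S. Ganesh, W. U. Mondal, and V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. arXiv:2404.02108, 2024.
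\bibitem{Goldstein1977} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 1977.
\bibitem{Hollender2023} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023. arXiv:2310.09157.
\bibitem{Huang2020} F. Huang, S. Gao, J. Pei, and H. Huang. Momentum-based policy gradient methods. \emph{ICML}, 2020.
\bibitem{Jordan2024} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{Konda2002} V. R. Konda. \emph{Actor-Critic Algorithms}. PhD thesis, MIT, 2002.
\bibitem{Nagaraj2020} D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem{Nota2020} C. Nota and P. S. Thomas. Is the policy gradient a gradient? \emph{AAMAS}, 2020.
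\bibitem{Paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. \emph{Mach. Learn.}, 2024. Later version: arXiv:2610.03165, 2026.
\bibitem{Peng2026} Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.
\bibitem{Vavasis1993} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{Xu2020} P. Xu, F. Gao, and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. \emph{ICLR}, 2020.
\bibitem{Yuan2022} R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. \emph{AISTATS}, 2022.
\end{thebibliography}

\end{document}
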